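\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\I{\mathcal{I}}
\def\E{\mathcal{E}}
\def\N{\mathcal{N}}
\def\xt{\tilde{x}}
\def\St{\tilde{\Sigma}}
\def\ind{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{The price of a realised energy budget in output feedback MPC\\ with intermittent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint on expected energy does not limit the energy spent in any one run. This paper determines the extra cost of constraining the realised discounted energy, either through its conditional value-at-risk at a fixed level or almost surely. We consider observable linear systems with nondegenerate Gaussian noise and Bernoulli measurement losses, and we optimise over all causal policies. The budget is binding, nondegenerate and proportional to the effective horizon $T=1/(1-\beta)$, where the discount factor $\beta$ tends to one. Let $\lambda$ be the arrival probability, let $\lambda_c<\lambda$ be its critical value for Kalman filtering, and let $\alpha=\log(1-\lambda)/\log(1-\lambda_c)$. For input energy and $\alpha>2$, the extra cost tends to an explicit constant, whereas affine policies pay at least order $\sqrt T$. The same constant is the price of an almost sure input budget if the system has no eigenvalue outside the unit circle. For the energy of a detectable state output and $\alpha>3/2$, the extra cost is asymptotic to an explicit multiple of $\sqrt T$. For smaller $\alpha$ it is $T^{2-\alpha+o(1)}$ in both cases. The upper bounds come from a model predictive control (MPC) law that re-solves an expectation-constrained problem with the budget that actually remains.
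\end{abstract}

\section{Introduction}\label{sec:intro}

Wireless control systems often run on a finite resource, such as the charge of a battery, a supply of propellant or the fatigue life of a structure. They must also tolerate lost sensor packets. These two features interact. While packets are missing the state drifts unobserved, and the correction that follows can use a large part of the resource. Stochastic control usually limits the expected consumption, since this gives a convex problem that remains feasible under unbounded noise. The resource, however, is consumed along a single sample path.

Estimation under packet losses is well understood. \citet{sinopoli} show that the expected Kalman filter covariance is bounded above a critical arrival probability, and \citet{park} compute this value for general linear systems. The covariance has a stationary distribution \citep{kar} with a power law tail \citep{mo}, and different moments of the error have different critical probabilities \citep{censi}. If only sensor packets are lost, the optimal unconstrained LQG controller is a fixed gain acting on the Kalman estimate \citep{schenato}.

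For constrained problems, \citet{mishra} treat hard input bounds for stable systems. Our starting point is \citet{yan22}, which allows unstable systems and minimises a discounted cost subject to a bound on expected discounted energy. The predicted policy there is affine in future measurements. Following \citet{yan18}, the constraint threshold is reset at each step to what the shifted previous solution is predicted to spend. This ensures recursive feasibility, but it forgives every unexpected expense, and the resulting constraint concerns only the mean. Risk-aware alternatives include variance constraints \citep{tsiamis}, upper bounds on the conditional value-at-risk of a quadratic cost \citep{chapman}, and MPC with risk-averse constraints \citep{schiessl}. Dynamic programming for the conditional value-at-risk adds the accumulated cost to the state \citep{bauerle}. As far as we know, these approaches do not give the optimal cost of constraining the realised energy, or its dependence on the channel.

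The closest results come from operations research. Sample path constraints on long-run averages are studied for finite Markov decision processes by \citet{ross}. In online allocation with independent requests, re-solving a relaxed problem with the remaining inventory loses only an amount logarithmic in the horizon \citep{lueker,jasin,bray}. We borrow the re-solving idea from this work. One of our lower bounds uses a martingale multiplier, in the spirit of the dual bounds of \citet{brown}. Our setting differs in having plant dynamics, consumption that may be unobserved, and heavy tails caused by the channel. The last two features change the order of the answer.

This paper replaces the expectation in the constraint of \citet{yan22} by the conditional value-at-risk at a level $\delta$. The level $\delta=1$ gives the expectation, and $\delta=0$ gives an almost sure budget. We determine the resulting increase in the optimal cost, which we call the price. Unlike \citet{yan22}, we assume Gaussian noise, with a positive definite disturbance covariance. We also assume observability and a binding, nondegenerate budget (Assumptions~\ref{ass:model}--\ref{ass:budget}). The results are asymptotic in $T=1/(1-\beta)$, and the optimal cost itself is of order $T$. With $\alpha>1$ as in the abstract and $\delta\in(0,1)$ fixed, the contributions are as follows:
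\begin{itemize}
\item For input energy and $\alpha>2$, the price tends to $\sigma^2/(2\chi)$ for every $\delta$. Here $\sigma^2$ is the variance rate of the energy and $\chi$ is the sensitivity of its mean to the Lagrange multiplier. The limit also holds for $\delta=0$ if the spectral radius of the system is at most one (Theorem~\ref{thm:input});
\item For input energy, every affine policy pays at least order $\sqrt T$, even if its coefficients depend on the whole arrival history (Proposition~\ref{prop:affine});
\item For the energy of a detectable state output and $\alpha>3/2$, the price is asymptotic to an explicit multiple of $\sqrt T$. The constant depends on the part of the energy that the measurements never reveal (Theorem~\ref{thm:state});
\item For smaller $\alpha$ the price is $T^{2-\alpha+o(1)}$ (Theorem~\ref{thm:heavy}). Realised budgets therefore have their own critical arrival probabilities, $1-(1-\lambda_c)^2$ for input energy and $1-(1-\lambda_c)^{3/2}$ for state energy.
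\end{itemize}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:controller} defines the controller. Section~\ref{sec:moments} bounds the moments that are needed, and Section~\ref{sec:closed} analyses the closed loop system. Sections~\ref{sec:input}, \ref{sec:state} and~\ref{sec:heavy} treat the three regimes. Examples and conclusions are in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\textit{Notation}: The Euclidean and induced norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_Q^2:=x^\top Qx$. The spectral radius is $\rho(\cdot)$, and $a_+:=\max\{a,0\}$. The letter $c$ denotes positive constants, and $a\lesssim b$ means $a\le cb$. Constants do not depend on $\beta$, on time indices or on the policy, but may depend on moment orders. They may also depend on a tuning parameter $\eta$, except in terms of the form $O(\cdot)$. All statements are for $\beta$ sufficiently close to~$1$.

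\section{Problem description}\label{sec:problem}

\subsection{System model and feedback information}

The system, with state $x_k\in\RR^n$, is
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k,\qquad z_k=\gamma_ky_k ,
\end{equation}
where $\gamma_k\in\{0,1\}$ records whether $y_k$ arrives. A policy chooses $u_k$ as a measurable function of $\{(z_j,\gamma_j)\}_{j=0}^k$ and an independent random seed.

\begin{assumption}\label{ass:model}
(i) The variables $x_0$, $w_k$, $v_k$, $\gamma_k$ are mutually independent. The initial state is Gaussian with covariance $\Sigma_0$, and $w_k$, $v_k$ are centred Gaussian with covariances $\Sigma_w$, $\Sigma_v$, where $W:=D\Sigma_wD^\top\succ0$ and $\Sigma_v\succ0$. Also $\PP\{\gamma_k=1\}=\lambda\in(0,1)$. (ii) The pair $(A,B)$ is stabilisable and $(A,C)$ is observable.
\end{assumption}

Let $m\geq1$ be such that $(a/b)^m=1$ whenever $a,b$ are nonzero eigenvalues of $A$ whose ratio is a root of unity. For $S\subseteq\{0,\ldots,m-1\}$, define
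\[
\N_S:=\{x\in\operatorname{range}(A^n): CA^jx=0\ \text{for all } j\geq 0\text{ with } (j\bmod m)\notin S\}.
\]
These states remain hidden when the packets in the residue classes $S$ are lost. The subspace $\N_S$ is invariant under $A^m$, and $\N_\emptyset=\{0\}$. Let $\rho_S:=\rho(A^m|_{\N_S})^{1/m}$, with $\rho_S:=0$ if $\N_S=\{0\}$, and set
\begin{equation}\label{eq:alpha}
1-\lambda_c:=\min_{S:\,\rho_S>1}\rho_S^{-2m/|S|},\qquad \alpha:=\frac{\log(1-\lambda)}{\log(1-\lambda_c)} .
\end{equation}
If $\rho(A)\le1$, we set $\lambda_c:=0$ and $\alpha:=\infty$. The number $\lambda_c$ is the critical arrival probability of \citet{park}, written in a form suited to our proofs. If $m=1$ and $\rho(A)>1$, then $\lambda_c=1-\rho(A)^{-2}$.

\begin{assumption}\label{ass:rate}
$\lambda>\lambda_c$, or equivalently $\alpha>1$.
\end{assumption}

\subsection{Optimal control problem}

For $Q,R\succ0$ and $\beta\in(0,1)$, the stage cost, the expected cost and the realised energy are
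\[
\ell_k:=\|x_k\|_Q^2+\|u_k\|_R^2,\qquad J:=\sum_{k=0}^\infty\beta^k\EE\{\ell_k\},\qquad Y:=\sum_{k=0}^\infty\beta^ke_k .
\]
We write $e_k=\|x_k\|_{Q_e}^2+\|u_k\|_{R_e}^2$ and consider two cases:
\begin{enumerate}
\item[(U)] input energy, $e_k=\|u_k\|^2$;
\item[(X)] state energy, $e_k=\|Hx_k\|^2$, where $H\neq0$ and $(A,H)$ is detectable.
\end{enumerate}
For $\delta\in(0,1]$, the conditional value-at-risk is
\begin{equation}\label{eq:cvar}
\CVaR_\delta(Y):=\inf_{s\in\RR}\bigl\{s+\delta^{-1}\EE\{(Y-s)_+\}\bigr\}=\max\bigl\{\EE\{\Lambda Y\}: 0\le\Lambda\le\delta^{-1},\ \EE\{\Lambda\}=1\bigr\}.
\end{equation}
For $\delta<1$, the infimum is attained at a $(1-\delta)$-quantile of $Y$ \citep{rockafellar}. We let $\CVaR_0$ be the essential supremum. The optimal cost and the price are
\begin{equation}\label{eq:problem}
V_\delta(\epsilon):=\inf\{J:\ \CVaR_\delta(Y)\le\epsilon\},\qquad \Delta_\delta:=V_\delta(\epsilon)-V_1(\epsilon).
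\end{equation}
In case (X), $V_1(\epsilon)$ is the value of the problem posed by \citet{yan22}. For $\delta<1$, the constraint implies $\PP\{Y>\epsilon\}\le\delta$, and it also limits the mean overshoot.

Let $T:=1/(1-\beta)$ and $\varphi(\nu):=\lim_{\beta\to1}T^{-1}\inf(J+\nu\EE\{Y\})$ for $\nu\geq0$. This function is concave, and the formula in Lemma~\ref{lem:value} shows that it is analytic. Its derivative is the average energy used when energy costs $\nu$ per unit.

\begin{assumption}\label{ass:budget}
The budget is $\epsilon=\bar\epsilon T$, where $\bar\epsilon=\varphi'(\nu_*)$ for some $\nu_*>0$ with $\chi:=-\varphi''(\nu_*)>0$.
\end{assumption}

This holds for every $\bar\epsilon$ in the interior of the range of $\varphi'$, except possibly for a discrete set of values. Assumptions~\ref{ass:model}--\ref{ass:budget} are in force throughout.

\section{Controller design}\label{sec:controller}

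\subsection{Controller parameterisation}

Let $\Sigma_k$ and $\St_k$ be the prior and posterior covariances of the Kalman filter:
\begin{equation}\label{eq:riccati}
M_k=\Sigma_kC^\top(C\Sigma_kC^\top+\Sigma_v)^{-1},\qquad \St_k=(I-\gamma_kM_kC)\Sigma_k,\qquad \Sigma_{k+1}=A\St_kA^\top+W .
\end{equation}
Let $\zeta_k$ be the normalised innovation if $\gamma_k=1$, and an independent standard Gaussian vector otherwise. The $\zeta_k$ are i.i.d.\ standard Gaussian, independent of the arrivals, and the same for all policies. We extend the i.i.d.\ sequence $(\gamma_k,\zeta_k)$ to negative $k$. The information $\I_k$ is generated by the seed and $\{(\gamma_j,\zeta_j)\}_{j\le k}$, and $\I_\infty$ is generated by all the $\I_k$. We write $\EE_k:=\EE\{\cdot\,|\,\I_k\}$ and $\xt_k:=\EE_k\{x_k\}$.

For $j\le k$, define $\Psi_{k,k}:=I$ and
\[
\Psi_{j,k+1}:=A(I-\gamma_kM_kC)\Psi_{j,k},\qquad F_{j,k}:=\gamma_k\Sigma_j\Psi_{j,k}^\top C^\top(C\Sigma_kC^\top+\Sigma_v)^{-1/2}.
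\]
Past states are jointly Gaussian given the data. The filtering and smoothing formulae \citep{anderson} are, for $i,j\le k$,
\begin{subequations}\label{eq:smoother}
\begin{align}
\xt_{k+1}&=A\xt_k+Bu_k+F_{k+1,k+1}\zeta_{k+1}, & \EE_k\{x_j\}&=\EE_{k-1}\{x_j\}+F_{j,k}\zeta_k,\\
\Cov_k(x_i,x_j)&=\Cov_{k-1}(x_i,x_j)-F_{i,k}F_{j,k}^\top, & \Cov_{k-1}(x_j,x_k)&=\Sigma_j\Psi_{j,k}^\top .
\end{align}
\end{subequations}

The controller is parameterised by a scalar multiplier $\nu\geq0$. Let $P_\nu\succ0$ solve
\begin{gather*}
P_\nu=Q+\nu Q_e+\beta A^\top P_\nu A-\Gamma_\nu,\qquad \Gamma_\nu:=K_\nu^\top R_\nu K_\nu,\\
R_\nu:=R+\nu R_e+\beta B^\top P_\nu B,\qquad K_\nu:=-\beta R_\nu^{-1}B^\top P_\nu A,
\end{gather*}
and define
\begin{equation}\label{eq:L}
L_\nu(x,\Sigma):=\|x\|_{P_\nu}^2+\tr(P_\nu\Sigma)+\beta T\tr(P_\nu W)+\sum_{i=0}^\infty\beta^i\tr\bigl(\Gamma_\nu\EE\{\St_{k+i}\,|\,\St_k=\Sigma\}\bigr).
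\end{equation}
The series converges by Lemma~\ref{lem:filter} below. We abbreviate $L_\nu(\xt_k,\St_k)$ to $L_\nu(k)$. Completing the square gives, for every policy and every $\I_k$-measurable $\nu$,
\begin{equation}\label{eq:bellman}
\EE_k\{\ell_k+\nu e_k+\beta L_\nu(k+1)\}=L_\nu(k)+\|u_k-K_\nu\xt_k\|_{R_\nu}^2 .
\end{equation}
Since $Q\succ0$, we have $\beta^k\EE\{L_\nu(k)\}\to0$ whenever $J<\infty$. Hence $L_\nu(k)$ is the minimum of $\EE_k\{\sum_i\beta^i(\ell_{k+i}+\nu e_{k+i})\}$, and the minimiser is $u=K_\nu\xt$. As $L_\nu$ is a smooth minimum of affine functions of $\nu$, its derivative $G_\nu:=\partial_\nu L_\nu$ is the predicted energy of this feedback law.

\subsection{Controller implementation}\label{sec:implementation}

Fix a small $\eta>0$ and a target $t$ with $|t-\epsilon|\le\eta^2T$. Let $\nu(t)$ solve $\EE\{G_\nu(0)\}=t$, and set $\nu_{-1}:=\nu(t)$. At each time $k=0,1,\ldots$, proceed as follows.
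\begin{enumerate}[(i)]
\item Compute the remaining budget, the predicted deficit and the size of the current state:
\begin{equation}\label{eq:mu}
\mu_k:=\beta^{-k}\Bigl(t-\sum_{j<k}\beta^j\EE_k\{e_j\}\Bigr),\quad d_k:=G_{\nu_{k-1}}(k)-\mu_k,\quad X_k:=1+\|\xt_k\|^2+\|\St_k\|+|d_k| .
\end{equation}
\item If $X_k\le\eta^2T$ and $|\nu_{k-1}-\nu_*|\le\eta$, solve $G_{\nu_k}(k)=\mu_k$ for $\nu_k$ and apply $u_k=K_{\nu_k}\xt_k$.
\item Otherwise set $\tau:=k$ and stop updating. For all $j\geq\tau$, set $\nu_j:=\nu_{\tau-1}$ and apply $u_j=K_{\nu_j}\xt_j$.
\end{enumerate}
If step (iii) is never reached, then $\tau:=\infty$. Step (ii) solves the MPC optimisation
\[
\min\ \sum_{i=0}^\infty\beta^i\EE_k\{\ell_{k+i}\}\quad\text{s.t.}\quad\sum_{i=0}^\infty\beta^i\EE_k\{e_{k+i}\}\le\mu_k
\]
over all causal policies. The threshold update of \citet{yan22} corresponds to adding $d_k$ to the budget. Here the deficit is repaid by changing the multiplier. In case (X), the terms $\EE_k\{e_j\}$ are smoothed estimates, so past consumption is revised as new data arrive.

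\section{Moments of the filter and of the predicted cost}\label{sec:moments}

\subsection{Estimation error covariance}

\begin{lem}\label{lem:filter}
Let $1\le p<\alpha$.
\begin{enumerate}[(a)]
\item The solutions of \eqref{eq:riccati} started from $\Sigma_0$ at time $0$, or from $W$ at any time, are uniformly bounded in $L^p$.
\item There are functions $\theta_{j,k}\in(0,1]$ of $\gamma_j,\ldots,\gamma_{k-1}$, with $\|\theta_{j,k}\|_{L^s}\lesssim e^{-c(k-j)}$ for each $s<\infty$, such that every solution of \eqref{eq:riccati} satisfies
\[
\Psi_{j,k}\Sigma_j\Psi_{j,k}^\top\preceq\theta_{j,k}\Sigma_k,\qquad \|F_{j,k}\|^2\le\theta_{j,k}\|\Sigma_j\| .
\]
\item There is a stationary solution $\Sigma_k^\infty\in L^p$, and $\Sigma_k-\Sigma_k^\infty\to0$ in $L^1$. With $\bar\Sigma:=\EE\{\St_k^\infty\}$,
\[
\bigl\|\EE\{\St_{k+i}\,|\,\St_k=\Sigma\}-\bar\Sigma\bigr\|\lesssim(1+\|\Sigma\|)e^{-ci}.
\]
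\end{enumerate}
\end{lem}

\begin{proof}
(a) Consider a window of $r$ steps. Let $\Pi$ be the orthogonal projector onto the common kernel of the matrices $CA^j$ at the received times $0\le j<r$, and let $a:=\|A^r\Pi\|$. Correcting the prior estimate by least squares on the window gives an estimator whose error is $A^r\Pi$ times the prior error, plus independent noise. Hence
\begin{equation}\label{eq:block}
\|\Sigma_{k+r}\|\le a^2\|\Sigma_k\|+c_r ,
\end{equation}
where $a$ is independent of $\Sigma_k$. It suffices to show that $\EE\{a^{2p}\}<1$ for some $r$.

Let $S$ be the set of residues modulo $m$ whose class contains no $n$-term arithmetic progression of indices $i\geq0$ for which packet $n+i$ is received. Let $x\in\operatorname{range}(\Pi)$ and $x':=A^nx$. On a fixed residue class, $i\mapsto CA^ix'$ is an exponential polynomial of order at most $n$. By the choice of $m$, its bases remain distinct on every subprogression. So if it vanishes on an $n$-term progression, it vanishes on the whole class. Thus $x'\in\N_S$, which gives $a\le e^{o(r)}\max\{1,\rho_S\}^r$, and $a=0$ if $S=\emptyset$.

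A subset of $\{1,\ldots,r\}$ with no $n$-term arithmetic progression has $o(r)$ elements \citep{szemeredi}. A given $S$ therefore has probability at most $(1-\lambda)^{|S|r/m}e^{o(r)}$. Since $p<\alpha$, \eqref{eq:alpha} gives $(1-\lambda)^{|S|/m}\max\{1,\rho_S\}^{2p}<1$ for every $S\ne\emptyset$. Hence $\EE\{a^{2p}\}\to0$ as $r\to\infty$.

(b) We have $\Psi_{i-1,i}\Sigma_{i-1}\Psi_{i-1,i}^\top\preceq\Sigma_i-W$. If the $n$ packets before time $i$ arrive, then $\|\Sigma_i\|\le c_n$ by \eqref{eq:block}, so $\Sigma_i-W\preceq\vartheta\Sigma_i$ for a constant $\vartheta\in(0,1)$. Let $\theta_{j,k}$ be $\vartheta$ raised to the number of such times $i\in[j+n,k]$. Counting disjoint blocks of $n$ packets gives its moment bounds. The first inequality follows by iteration, and the second follows from the first.

(c) Let $\Sigma'$ be the solution started from $W$ at time $j$, and let $\Sigma_j\succeq W$. The recursion is monotone, and the gains of $\Sigma'$ are suboptimal for $\Sigma$. By (b),
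\[
\Sigma_k'\preceq\Sigma_k\preceq\Sigma_k'+\Psi_{j,k}'\Sigma_j\Psi_{j,k}'^\top\preceq(1+c\|\Sigma_j\|\theta_{j,k})\Sigma_k' .
\]
The same outer bounds hold for the posterior covariances, because the measurement update is monotone and concave. By (a) and H\"older's inequality, $\EE\{\theta_{j,k}\|\Sigma_k'\|\}\lesssim e^{-c(k-j)}$. As $j\to-\infty$, $\Sigma_k'$ increases to a stationary solution in $L^p$. Both claims follow by comparing each solution with~$\Sigma'$.
\end{proof}

\subsection{Predicted cost and the nominal policy}

\begin{lem}\label{lem:value}
We have $\varphi(\nu)=\tr(P_\nu W)+\tr(\Gamma_\nu\bar\Sigma)$, with the matrices evaluated at $\beta=1$. For $\nu$ near $\nu_*$,
\begin{equation}\label{eq:expansion}
\bigl|\partial_\nu^i\bigl(L_\nu(x,\Sigma)-T\varphi(\nu)\bigr)\bigr|=O(1+\|x\|^2+\|\Sigma\|),\qquad i=0,1,2 ,
\end{equation}
and the matrices $A+BK_\nu$ are uniform contractions in one fixed norm.
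\end{lem}

\begin{proof}
The stabilising Riccati solution is analytic in $(\beta,\nu)$, including at $\beta=1$, where $A+BK_\nu$ is stable. By Lemma~\ref{lem:filter}(c), the series in \eqref{eq:L} equals $\tr(\Gamma_\nu(T\bar\Sigma+s_\beta(\Sigma)))$. Here $s_\beta(\Sigma)$ is jointly continuous in $\beta\le1$ and $\Sigma$, and $\|s_\beta(\Sigma)\|=O(1+\|\Sigma\|)$. Setting $\beta=1$ in $P_\nu$ and $\Gamma_\nu$ changes them and their derivatives by $O(1/T)$.
\end{proof}

If $|\nu-\nu_*|\le3\eta$ and $X_k\le\eta^2T$, then \eqref{eq:expansion} gives
\begin{equation}\label{eq:curvature}
-\partial_\nu G_\nu(k)=\chi T(1+O(\eta)).
\end{equation}
Step (ii) of the controller thus has a unique solution, which satisfies $|\nu_k-\nu_{k-1}|=O(|d_k|/T)\le\eta$ for small $\eta$. Similarly, $\nu(t)=\nu_*+O((1+|t-\epsilon|)/T)$, which lies within $\eta/2$ of $\nu_*$. By \eqref{eq:bellman}, $V_1(t)=\EE\{L_{\nu(t)}(0)\}-\nu(t)t$, and weak duality gives
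\begin{equation}\label{eq:backoff}
V_1(t)\le V_1(\epsilon)+\nu(t)(\epsilon-t).
\end{equation}

We call $u_k^*=K_{\nu(\epsilon)}\xt_k^*$ the nominal policy, and mark its signals with a star. It attains $V_1(\epsilon)$. Summing \eqref{eq:bellman} shows that every policy with $J<\infty$ satisfies
\begin{equation}\label{eq:identity}
J-V_1(\epsilon)=\E+\nu(\epsilon)(\epsilon-\EE\{Y\}),\qquad \E:=\sum_{k=0}^\infty\beta^k\EE\bigl\{\|u_k-K_{\nu(\epsilon)}\xt_k\|^2_{R_{\nu(\epsilon)}}\bigr\}.
\end{equation}
The difference $x_k-x_k^*=\xt_k-\xt_k^*$ is the response of a stable system to $u_k-K_{\nu(\epsilon)}\xt_k$. Hence
\begin{equation}\label{eq:close}
\sum_{k=0}^\infty\beta^k\EE\{\|x_k-x_k^*\|^2+\|u_k-u_k^*\|^2\}=O(\E).
\end{equation}

Finally, define $F^\infty_{j,k}$ using $\Sigma^\infty$, let $\Phi:=A+BK_{\nu_*}$ at $\beta=1$, and put $\xt_k^\infty:=\sum_{i\geq0}\Phi^iF^\infty_{k-i,k-i}\zeta_{k-i}$. Functions of the shifted sequence $(\gamma,\zeta)$, such as these, are stationary and ergodic. For $p<\alpha$, the series for $\xt_k^*$ and $\xt_k^\infty$ have geometrically decaying terms in $L^{2p}$, and the terms converge in probability by Lemma~\ref{lem:filter}(c). Therefore
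\begin{equation}\label{eq:stationary}
\xt_k^*-\xt_k^\infty\to0\ \text{ in } L^{2p}\ \text{ as } k\to\infty,\ \beta\to1,\quad\text{for every }p<\alpha .
\end{equation}

\section{Closed loop properties}\label{sec:closed}

For $k\le\tau$, the budget equation held at time $k-1$. It follows that
\begin{equation}\label{eq:d}
d_k=G_{\nu_{k-1}}(k)-\EE_{k-1}\{G_{\nu_{k-1}}(k)\}+\sum_{j<k}\beta^{j-k}\bigl(\EE_k\{e_j\}-\EE_{k-1}\{e_j\}\bigr).
\end{equation}
We use \eqref{eq:d} to define $d_k$, and hence $X_k$, for $k>\tau$ as well. The $d_k$ are martingale differences.

\begin{prop}\label{prop:closed}
Let $1<p<\alpha$. Put $b_p:=T^{2-p}$ if $p\le2$, and $b_p:=T^{1-p/2}$ if $p\geq2$. Uniformly in the target $t$, the controller of Section~\ref{sec:implementation} satisfies $\|X_k\|_{L^p}\lesssim1$ and
\begin{gather}
\EE\{\beta^\tau(T+X_\tau)\}\lesssim b_p,\qquad \EE\bigl|\EE_\infty\{Y\}-t\bigr|\lesssim b_p,\label{eq:tracking}\\
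J\le V_1(t)+\frac{1+O(\eta)}{2\chi T}\sum_{k=0}^\infty\beta^k\EE\{d_k^2\ind_{k<\tau}\}+cb_p,\label{eq:cost}
\end{gather}
where terms containing $\beta^\tau$ are zero if $\tau=\infty$. If $p\le2$, then $J\le V_1(t)+cb_p$.
\end{prop}

\begin{proof}
\emph{Moments.} All multipliers lie within $2\eta$ of $\nu_*$. By Lemmas~\ref{lem:filter} and~\ref{lem:value}, $\xt_k$ and $x_k$ are bounded in $L^{2p'}$ for each $p'<\alpha$. In case (U) the sum in \eqref{eq:d} vanishes. In case (X), \eqref{eq:smoother} gives, for $j<k$,
\[
\EE_k\{e_j\}-\EE_{k-1}\{e_j\}=2\EE_{k-1}\{x_j\}^\top Q_eF_{j,k}\zeta_k+\|HF_{j,k}\zeta_k\|^2-\|HF_{j,k}\|_F^2 .
\]
By Lemma~\ref{lem:filter}(b) and H\"older's inequality with $p<p'<\alpha$, the $L^p$ norm of this is $\lesssim e^{-c(k-j)}$. The term $T\varphi'(\nu_{k-1})$ cancels in \eqref{eq:d}, so $\|X_k\|_{L^p}\lesssim1$. The same estimate shows that
\[
\varrho_k:=\Bigl|\sum_{j<k}\beta^{j-k}(\EE_\infty\{e_j\}-\EE_k\{e_j\})\Bigr|
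\]
is bounded in $L^p$.

\emph{Stopping time.} For $k<\tau$, \eqref{eq:expansion} and \eqref{eq:curvature} give
\[
\nu_k-\nu_{k-1}=\frac{d_k}{-T\varphi''(\nu_{k-1})}+O\Bigl(\frac{\min\{X_k,T\}^2}{T^2}\Bigr).
\]
If $\tau\le k$, then at least one of three events has occurred by time $k$. Either some $X_i$ has exceeded $\eta^2T$, or the martingale formed from the first terms above has exceeded $\eta/4$ in magnitude, or the sum of the remainders has exceeded $\eta/4$.

The first event has probability $\lesssim(k+1)T^{-p}$. For the second, the inequalities of Doob and Burkholder \citep{hall} bound the $p$th moment of the running maximum by $c(k+1)^{\max\{1,p/2\}}T^{-p}$. For the third, we use Markov's inequality, with the first moment if $p\le2$ and with the moment of order $p/2$ otherwise. Altogether,
\[
\PP\{\tau\le k\}\lesssim(k+1)^{\max\{1,p/2\}}T^{-p},\qquad T\,\EE\{\beta^\tau\}=\sum_k\beta^k\PP\{\tau\le k\}\lesssim b_p .
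\]
Any sequence $f_k\geq0$ that is bounded in $L^p$ therefore satisfies
\begin{equation}\label{eq:stopped}
\EE\{\beta^\tau f_\tau\}\le T\,\EE\{\beta^\tau\}+\sum_k\beta^k\EE\{f_k\ind_{f_k>T}\}\lesssim b_p+T^{2-p}\lesssim b_p .
\end{equation}
This proves the first bound in \eqref{eq:tracking}.

\emph{Energy.} For $k<\tau$ we have $\sum_{j<k}\beta^j\EE_k\{e_j\}=t-\beta^kG_{\nu_k}(k)$, with $G_{\nu_k}(k)\lesssim T$. Hence $\EE_\infty\{Y\}=t$ on $\{\tau=\infty\}$. On $\{\tau<\infty\}$ we have $\EE_\tau\{Y\}=t+\beta^\tau d_\tau$. Splitting $Y$ into its parts before and after $\tau$ gives
\[
\EE\bigl|\EE_\infty\{Y\}-t\bigr|\le\EE\bigl\{\beta^\tau\bigl(|d_\tau|+\varrho_\tau+2G_{\nu_{\tau-1}}(\tau)\bigr)\bigr\}.
\]
The right side is $\lesssim b_p$ by \eqref{eq:expansion} and \eqref{eq:stopped}.

\emph{Cost.} Define
\[
U_k(\nu):=\sum_{j<k}\beta^j\EE_k\{\ell_j\}+\beta^k(L_\nu(k)-\nu\mu_k).
\]
Then $\EE\{U_0(\nu_{-1})\}=V_1(t)$. For $k<\tau$, \eqref{eq:bellman} gives $\EE_k\{U_{k+1}(\nu_k)\}=U_k(\nu_k)$. Also $\partial_\nu U_k(\nu_{k-1})=\beta^kd_k$, so \eqref{eq:curvature} implies
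\[
U_k(\nu_k)-U_k(\nu_{k-1})\le(1+O(\eta))\beta^kd_k^2/(2\chi T).
\]
For $k\le\tau$, the quantity $U_k(\nu_{k-1})-\nu_{k-1}\beta^kd_k$ is the conditional total cost if the gain is frozen from time $k$. We sum the increments up to time $\min\{\tau,k\}$, take expectations and let $k\to\infty$. Together with \eqref{eq:stopped}, this gives \eqref{eq:cost}. Finally, for $p\le2$ we have $d_k^2\ind_{k<\tau}\le T^{2-p}|d_k|^p$.
\end{proof}

\section{Input energy}\label{sec:input}

In case (U) the controller knows what it has spent, so $\EE_\infty\{Y\}=Y$. The next theorem shows that it can absorb fluctuations of order $\sqrt T$ at bounded cost.

\begin{thm}\label{thm:input}
Consider case (U) with $\alpha>2$. The limit $\sigma^2:=\lim_{\beta\to1}2\Var(Y^*)/T$ exists, and for every $\delta\in(0,1)$,
\begin{equation}\label{eq:input}
\lim_{\beta\to1}\Delta_\delta=\frac{\sigma^2}{2\chi}.
\end{equation}
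If $\rho(A)\le1$, then \eqref{eq:input} also holds for the almost sure budget $\delta=0$.
\end{thm}

\begin{proof}
Let $d_k^*:=G_{\nu(\epsilon)}(\xt_k^*,\St_k)-\EE_{k-1}\{G_{\nu(\epsilon)}(\xt_k^*,\St_k)\}$, so that $Y^*-\epsilon=\sum_k\beta^kd_k^*$. Up to a constant, which cancels in $d_k^*$,
\[
G_\nu(x,\Sigma)=x^\top(\partial_\nu P_\nu)x+\tr(\partial_\nu P_\nu\,\Sigma)+\tr(\partial_\nu\Gamma_\nu\,s_\beta(\Sigma)).
\]
Hence $d_k^*$ is bounded in $L^p$ for some $p>2$. By \eqref{eq:stationary}, it approaches a stationary sequence in $L^2$ as $k\to\infty$ and $\beta\to1$. Let $\sigma^2$ be the second moment of that sequence. Then $\Var(Y^*)\sim\sigma^2T/2$ and $T^{-1}\sum_k\beta^k\EE\{(d_k^*)^2\}\to\sigma^2$.

\emph{Upper bound.} Take $2<p<\alpha$, so that $b_p\to0$. By \eqref{eq:cvar} and \eqref{eq:tracking}, $\CVaR_\delta(Y)\le t+cb_p$. The controller is thus feasible with $t=\epsilon-cb_p$, and $V_1(t)-V_1(\epsilon)\to0$ by \eqref{eq:backoff}. Its gains differ from the nominal gain by $O(\eta)$, so $\|\xt_k-\xt_k^*\|_{L^4}=O(\eta)$ and $\|d_k-d_k^*\|_{L^2}=O(\eta)$. Now \eqref{eq:cost} gives $\limsup\Delta_\delta\le\sigma^2/(2\chi)+O(\eta)$, and $\eta$ is arbitrary.

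If $\rho(A)\le1$, take $t=\epsilon$ and apply $u_k=0$ from time $\tau$ onwards. For $k<\tau$ we have $\|u_k\|^2\le G_{\nu_k}(k)=\mu_k$, so $Y\le\epsilon$ on every sample path. Since $\|A^i\|\lesssim(1+i)^{n-1}$, the expected cost after $\tau$ is $\lesssim T^{2n}\EE\{\beta^\tau X_\tau\}\lesssim T^{2n}b_p$. This tends to zero for large $p$, which is allowed because $\alpha=\infty$.

\emph{Lower bound.} Since $V_0\geq V_\delta$, it suffices to treat $\delta\in(0,1)$. Take a feasible policy with $J<\infty$. By \eqref{eq:identity}, $J-V_1(\epsilon)\geq\E$, so we may assume that $\E\le\sigma^2/(2\chi)$.

Fix $\kappa\geq1$. Clip $d_k^*$ to $[-\kappa,\kappa]$, subtract the conditional mean given $\I_{k-1}$, and call the result $d_k^\kappa$. Then $|d_k^\kappa|\le2\kappa$, and $\|d_k^\kappa-d_k^*\|_{L^2}\to0$ uniformly as $\kappa\to\infty$. Define a martingale $\omega_k$ by
\[
\omega_{-1}:=\nu(\epsilon),\qquad \omega_k-\omega_{k-1}=n_k:=\iota_k\,d_k^\kappa/(\chi T),
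\]
where $\iota_k$ is the indicator that $|\omega_j-\nu(\epsilon)|\le\eta$ for all $j<k$. Doob's inequality gives
\begin{equation}\label{eq:iota}
\PP\{\iota_k=0\}\lesssim\kappa^2(k+1)/T^2 .
\end{equation}

For large $T$ we have $|\omega_k-\nu(\epsilon)|\le2\eta$. If $\eta$ is small, $\omega_\infty/\nu(\epsilon)$ is therefore an admissible density in \eqref{eq:cvar}, and feasibility gives
\[
\nu(\epsilon)\epsilon\geq\EE\{\omega_\infty Y\}=\sum_k\beta^k\EE\{\omega_ke_k\}.
\]
Apply \eqref{eq:bellman} with $\nu=\omega_k$, discard the square, and sum over $k$. This yields
\begin{equation}\label{eq:dual}
J-V_1(\epsilon)\geq\sum_{k=0}^\infty\beta^k\EE\{L_{\omega_k}(k)-L_{\omega_{k-1}}(k)\}.
\end{equation}

Put $Z_k:=1+\|\xt_k\|^2+\|\xt_k^*\|^2+\|\St_k\|$. By \eqref{eq:close}, $\sum_k\beta^k\EE\{Z_k\}=O(T)$. By \eqref{eq:expansion},
\[
L_{\omega_k}(k)-L_{\omega_{k-1}}(k)=n_kG_{\omega_{k-1}}(k)-\tfrac12n_k^2\bigl(\chi T+O(\eta T+Z_k)\bigr).
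\]
Since $\EE_{k-1}\{n_k\}=0$, the term $T\varphi'(\omega_{k-1})$ contributes nothing to the mean, and
\[
\EE\{n_kG_{\omega_{k-1}}(k)\}=\EE\{n_kd_k^*\}+O(\kappa/T)\,\EE\bigl\{\eta Z_k+\|\xt_k-\xt_k^*\|Z_k^{1/2}\bigr\}.
\]
By \eqref{eq:close} and the Cauchy--Schwarz inequality, the discounted sum of all these error terms is $O(\kappa^2(\eta+T^{-1/2}))$. The remaining terms in \eqref{eq:dual} sum to
\[
\frac1{2\chi T}\sum_k\beta^k\EE\bigl\{\iota_k\bigl((d_k^*)^2-(d_k^\kappa-d_k^*)^2\bigr)\bigr\}.
\]
By \eqref{eq:iota} and the $L^p$ bound on $d_k^*$, removing $\iota_k$ changes this by $o(1)$. All the estimates are uniform over the policies considered. Letting $\beta\to1$, then $\eta\to0$, and then $\kappa\to\infty$ proves \eqref{eq:input}.
\end{proof}

\begin{rem}
For $\rho(A)\le1$, the inequality $Y\le\epsilon$ in this proof holds for arbitrary data. An error in the noise model or in $\lambda$ can therefore increase the cost, but it cannot cause the budget to be exceeded.
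\end{rem}

Bounded price requires nonlinear feedback. Call a policy affine if $u_k$ is an affine function of $z_0,\ldots,z_k$ with coefficients depending on $\gamma_0,\ldots,\gamma_k$. This class contains the nominal policy and the predicted policies of \citet{yan22}. It does not contain receding horizon laws in general.

\begin{prop}\label{prop:affine}
In case (U), for any $\alpha>1$ and fixed $\delta\in[0,1)$, every feasible affine policy satisfies $J-V_1(\epsilon)\geq c\sqrt T$.
\end{prop}

\begin{proof}
We may assume $\delta>0$ and $J<\infty$. Given the arrival sequence $\gamma$, the inputs are jointly Gaussian. Hence
\[
\Var(Y|\gamma)^{1/2}\geq\Bigl(2\sum_k\beta^{2k}\|\Cov(u_k|\gamma)\|_F^2\Bigr)^{1/2}\geq cT^{-1/2}\sum_{k\le T}\tr\Cov(u_k|\gamma).
\]
The mean $\EE\{u_k^*|\gamma\}$ decays geometrically. By \eqref{eq:stationary} and $\EE\{Y^*\}=\bar\epsilon T$, we have $\EE\{\|u_k^*\|^2\}\to\bar\epsilon$, which is positive because $\varphi'\geq0$ and $\chi>0$. By \eqref{eq:close}, the expectation of the last sum is thus at least $cT-O(\E)$.

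For any integrable $Z$, take $\Lambda=1+c(\ind_{Z>\EE Z}-\PP\{Z>\EE Z\})$ in \eqref{eq:cvar}. This gives $\CVaR_\delta(Z)-\EE\{Z\}\geq c\,\EE|Z-\EE\{Z\}|$. The $L^1$ and $L^2$ norms are equivalent on polynomials of degree two in Gaussian variables \citep{janson}. Also $\CVaR_\delta(Y)\geq\EE\{\CVaR_\delta(Y|\gamma)\}$. Therefore
\[
\epsilon-\EE\{Y\}\geq c\sqrt T-O(\E/\sqrt T),
\]
and \eqref{eq:identity} completes the proof.
\end{proof}

The first display, applied to the nominal policy, also shows that $\sigma>0$ in Theorem~\ref{thm:input}.

\section{State energy}\label{sec:state}

In case (X) part of the energy is never observed. We denote this hidden part by $Y_h:=Y-\EE_\infty\{Y\}$. Let $c_\delta$ be the conditional value-at-risk of a standard normal variable, which is the normal density at its $(1-\delta)$-quantile divided by $\delta$.

\begin{lem}\label{lem:hidden}
Consider case (X), with any $\alpha>1$ and $\delta\in(0,1)$. The limit $\sigma_h^2:=\lim_{\beta\to1}2\EE\{(Y_h^*)^2\}/T$ exists and is positive. Both $\CVaR_\delta(Y_h^*)$ and $\EE\{\CVaR_\delta(Y_h^*|\I_\infty)\}$ are asymptotic to $c_\delta\sigma_h\sqrt{T/2}$. Uniformly over policies with $J<\infty$,
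\begin{equation}\label{eq:hidden}
\EE|Y_h-Y_h^*|\le T^{o(1)}\E^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
The smoothing errors $\varpi_k:=x_k-\EE_\infty\{x_k\}$ do not depend on the policy. Given $\I_\infty$ they are centred Gaussian, and by \eqref{eq:smoother} their covariances are
\begin{equation}\label{eq:Omega}
\Omega_{j,k}=\Sigma_j\Psi_{j,k}^\top-\sum_{i\geq k}F_{j,i}F_{k,i}^\top,\qquad j\le k .
\end{equation}
Lemma~\ref{lem:filter} gives $\|\Omega_{j,k}\|_{L^1}\lesssim e^{-c|k-j|}$.

We next show that $\Omega_{k,k}$ has bounded moments of all orders. A run of $n$ arrivals determines the state with an error of bounded covariance. Split $x_k$ into its component in the invariant subspace for eigenvalues outside the unit circle, and the complementary component. Estimate the first by running the dynamics backwards from the next run of $n$ arrivals. The error covariance is bounded. Estimate the second by running the dynamics forwards from the last such run, or from time $0$. The error covariance is at most polynomial in the elapsed time, which has a geometric tail. This proves the claim.

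The Cauchy--Schwarz inequality and interpolation now give $\|\Omega_{j,k}\|_{L^s}\lesssim e^{-c|k-j|}$ for every $s<\infty$. Let $\Omega$ be the operator with blocks $\beta^{(j+k)/2}\Omega_{j,k}$. Its norm is at most $\sup_j\beta^{j/2}\sum_k\|\Omega_{j,k}\|$, so $\EE\{\|\Omega\|^s\}\lesssim T$ for every $s$. Hence $\EE\{\|\Omega\|\}\le T^{o(1)}$.

Since $x_k-x_k^*$ is $\I_\infty$-measurable,
\[
Y_h-Y_h^*=2\sum_k\beta^k(x_k-x_k^*)^\top Q_e\varpi_k .
\]
Its conditional variance is $\lesssim\|\Omega\|\sum_k\beta^k\|x_k-x_k^*\|^2$. Together with \eqref{eq:close}, this proves \eqref{eq:hidden}.

Write $\bar x_k:=\EE_\infty\{x_k^*\}=\xt_k^*+\sum_{i>k}F_{k,i}\zeta_i$. The conditional variance of $Y_h^*$ is
\[
\mathcal V=\sum_{j,k}\beta^{j+k}f_{j,k},\qquad f_{j,k}:=4\bar x_j^\top Q_e\Omega_{j,k}Q_e\bar x_k+2\|H\Omega_{j,k}H^\top\|_F^2 .
\]
For some $p>1$ we have $\|f_{j,k}\|_{L^p}\lesssim e^{-c|k-j|}$. The series for $\bar x_k$ and $\Omega_{j,k}$ have geometrically small tails, and their terms approach stationary versions by Lemma~\ref{lem:filter}(c) and \eqref{eq:stationary}. For each fixed $i$, $f_{j,j+i}$ thus approaches a stationary ergodic sequence in $L^1$ as $j\to\infty$ and $\beta\to1$. By the ergodic theorem, $\mathcal V/T$ converges in $L^1$ to a constant, $\sigma_h^2/2$. Conditioning also on $x_{k-1}$ and $x_{k+1}$ shows that
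\[
\Omega_{k,k}\succeq(W^{-1}+A^\top W^{-1}A+C^\top\Sigma_v^{-1}C)^{-1},\qquad k\geq1 .
\]
Since $\mathcal V\geq2\sum_k\beta^{2k}\|H\Omega_{k,k}H^\top\|_F^2$, it follows that $\sigma_h>0$.

Given $\I_\infty$, $Y_h^*$ has the form $2a^\top g+g^\top\Theta g-\tr\Theta$, where $g$ is a standard Gaussian sequence, $\Theta\succeq0$ and $\|\Theta\|\lesssim\|\Omega\|$. Its cumulant of order $r\geq2$ is
\[
2^{r-1}(r-1)!\,(\tr\Theta^r+r\,a^\top\Theta^{r-2}a)\lesssim\|\Omega\|^{r-2}\mathcal V .
\]
Hence the conditional law of $Y_h^*/\sqrt T$ converges in probability to the centred normal law with variance $\sigma_h^2/2$. Because $\mathcal V/T$ is bounded in $L^1$, the expected Wasserstein-1 distance to this law tends to zero. By convexity, so does the distance for the unconditional law. The functional $\CVaR_\delta$ is $\delta^{-1}$-Lipschitz in this distance, which gives the two asymptotic formulae.
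\end{proof}

\begin{thm}\label{thm:state}
Consider case (X) with $\alpha>3/2$. For every $\delta\in(0,1)$,
\[
\Delta_\delta=(1+o(1))\,\nu_*\,c_\delta\,\sigma_h\sqrt{T/2}\qquad\text{as }\beta\to1 .
\]
\end{thm}

\begin{proof}
Put $m_T:=c_\delta\sigma_h\sqrt{T/2}$. Every feasible policy with $J<\infty$ satisfies
\[
\epsilon\geq\CVaR_\delta(Y)\geq\EE\{\CVaR_\delta(Y|\I_\infty)\}\geq\EE\{Y\}+(1-o(1))m_T-T^{o(1)}\E^{1/2},
\]
by Lemma~\ref{lem:hidden}. Substituting in \eqref{eq:identity} and minimising over $\E\geq0$ gives $\Delta_\delta\geq(1-o(1))\nu_*m_T$.

For the upper bound, take $1<p<\min\{\alpha,2\}$ and $\kappa>0$. Run the controller with
\[
t=\epsilon-(1+\kappa)m_T-c'b_p ,
\]
where $c'$ is a large constant. By Proposition~\ref{prop:closed} and \eqref{eq:backoff},
\begin{equation}\label{eq:stateupper}
J-V_1(\epsilon)\le\nu(t)(\epsilon-t)+cb_p .
\end{equation}
We have $|\EE\{Y\}-t|\lesssim b_p$ and $|\nu(t)-\nu(\epsilon)|\lesssim(\epsilon-t)/T$. Hence \eqref{eq:identity} gives $\E\lesssim b_p+(\epsilon-t)^2/T\lesssim b_p$, and \eqref{eq:hidden} gives $\EE|Y_h-Y_h^*|=o(\sqrt T)$. Consequently
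\[
\CVaR_\delta(Y)\le t+\CVaR_\delta(Y_h^*)+\delta^{-1}\EE|\EE_\infty\{Y\}-t|+\delta^{-1}\EE|Y_h-Y_h^*|\le\epsilon
\]
for large $T$, provided $c'$ is large enough. The controller is therefore feasible, and \eqref{eq:stateupper} bounds $\Delta_\delta$ for every $\alpha>1$. If $\alpha>3/2$, choose $p>3/2$, so that $b_p=o(\sqrt T)$, and let $\kappa\to0$.
\end{proof}

The constant involves only the hidden variance. To leading order, the controller removes at no cost every fluctuation that the measurements eventually reveal.

\section{Low arrival probabilities}\label{sec:heavy}

If the system is unstable, a loss pattern of length proportional to $\log T$ can consume the entire budget, whichever policy is used.

\begin{lem}\label{lem:burst}
Let $\rho(A)>1$. In both cases, every policy with $J<\infty$ satisfies
\[
\PP\{Y\geq2\epsilon\}\geq c\,T^{1-\alpha}/\log T .
\]
\end{lem}

\begin{proof}
Let $S$ attain the minimum in \eqref{eq:alpha}. Choose $x\neq0$ in a real invariant line or plane of $A^m|_{\N_S}$ that belongs to an eigenvalue of modulus $\rho_S^m$. Let $N$ be the least multiple of $m$ with $\rho_S^{2N}\geq\kappa T$, where $\kappa$ is a large constant. Then $\|A^Nx\|\geq c\rho_S^N$. Moreover, $A^Nx$ lies in the invariant subspace for eigenvalues outside the unit circle. Let $\Pi_u$ be the spectral projector onto this subspace, and let $A_u$ be the restriction of $A$ to it.

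For $1\le k\le T$, let $\mathcal B_k$ be the event that packet $k+j$ is lost whenever $0\le j<N$ and $(j\bmod m)\in S$, and whenever $N\le j<N+n$. Its probability is $(1-\lambda)^{|S|N/m+n}$, which is of order $(\kappa T)^{-\alpha}$.

Since $W\succ0$, we may write $Dw_{k-1}=gx+w'$, where $g$ is a centred Gaussian scalar of fixed positive variance, independent of $w'$. On $\mathcal B_k$, the received data and the inputs up to time $k+N+n-1$ do not depend on $g$. Condition on any arrival sequence in $\mathcal B_k$.

In case (X), the vector $(Hx_{k+N+i})_{i<n}$ equals $ga+b$, where $b$ is independent of $g$. Detectability gives $\|a\|\geq c\rho_S^N$. By symmetry, $\|ga+b\|\geq\|a\|$ with probability at least $\PP\{|g|\geq1\}/2$, and then $Y\geq c\kappa T$.

In case (U), the same argument gives $\|\Pi_ux_{k+N}\|\geq c\rho_S^N$ with probability bounded below. Since $J<\infty$ and $\beta$ is close to $1$, we have $A_u^{-i}\Pi_ux_{k+N+i}\to0$ in $L^2$. Hence
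\[
\Pi_ux_{k+N}=-\sum_{i\geq0}A_u^{-i-1}\Pi_u(Bu_{k+N+i}+Dw_{k+N+i}).
\]
The disturbance part is independent of $x_{k+N}$ and has bounded variance. By the Cauchy--Schwarz inequality, the input part has squared norm $\lesssim\beta^{-k-N}Y\lesssim Y$. Again $Y\geq c\kappa T$ with probability bounded below.

Choose $\kappa$ so that $c\kappa\geq2\bar\epsilon$. There are at least $cT/\log T$ disjoint windows in $[1,T]$, and their events $\mathcal B_k$ are independent. As $\alpha>1$, at least one of them occurs with probability at least $cT^{1-\alpha}/\log T$. The result follows by conditioning on the arrival sequence.
\end{proof}

\begin{thm}\label{thm:heavy}
Let $\delta\in(0,1)$. Suppose that $1<\alpha\le2$ in case (U), or that $1<\alpha\le3/2$ in case (X). Then
\[
\Delta_\delta=T^{2-\alpha+o(1)}\qquad\text{as }\beta\to1 .
\]
For any $\alpha>1$, $V_0(\epsilon)=\infty$ in case (X), and also in case (U) if $\rho(A)>1$.
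\end{thm}

\begin{proof}
Take a feasible policy with $J<\infty$. Let $s$ attain the infimum in \eqref{eq:cvar}, so that $s\le\epsilon$. Since $\EE\{Y\}\le s+\EE\{(Y-s)_+\}$,
\[
\epsilon-\EE\{Y\}\geq(\delta^{-1}-1)\EE\{(Y-s)_+\}\geq(\delta^{-1}-1)\,\epsilon\,\PP\{Y\geq2\epsilon\}.
\]
Lemma~\ref{lem:burst} and \eqref{eq:identity} give $\Delta_\delta\geq cT^{2-\alpha}/\log T$.

Conversely, let $1<p<\alpha$. In case (U), the controller with $t=\epsilon-cb_p$ is feasible by \eqref{eq:tracking}. Proposition~\ref{prop:closed} and \eqref{eq:backoff} then give $\Delta_\delta\lesssim T^{2-p}$. In case (X), the same bound follows from \eqref{eq:stateupper}, because $\sqrt T\le T^{2-p}$. Now let $p\to\alpha$.

If $\rho(A)>1$, Lemma~\ref{lem:burst} excludes an almost sure budget at finite cost. In case (X), $Hx_1$ contains the independent Gaussian term $HDw_0$, so $Y$ is unbounded under every policy.
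\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab:thresholds} evaluates the three critical probabilities from \eqref{eq:alpha}. The first system is the double inverted pendulum of \citet{yan22}, for which $m=1$ and $\rho(A)\approx1.06$. The arrival probability $\lambda=0.6$ used in that paper gives $\alpha\approx7.9$. This is above all three thresholds, so Theorems~\ref{thm:input} and~\ref{thm:state} are the relevant results.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & $\lambda_c$ & $1-(1-\lambda_c)^{3/2}$ & $1-(1-\lambda_c)^2$\\ \hline
double inverted pendulum & 0.11 & 0.16 & 0.21\\
$A=1.1$, $C=1$ & 0.17 & 0.25 & 0.32\\
$A=\diag\{1.1,-1.1\}$, $C=[1\ \ 1]$ & 0.32 & 0.44 & 0.53
\end{tabular}
\caption{Critical arrival probabilities for filtering, for state energy and for input energy}
\label{tab:thresholds}
\end{table}

For the scalar system, $\lambda=0.22$ gives $\alpha\approx1.30$, and both prices have an exponent of about $0.70$. At $\lambda=0.28$ we have $\alpha\approx1.72$. The state energy price is then of order $\sqrt T$, and the input energy price has an exponent of about $0.28$. At $\lambda=0.4$ the input energy price is bounded. The third system has the same spectral radius as the second, but losing alternate packets hides one of its unstable directions. This gives $1-\lambda_c=1.1^{-4}$ and raises all three thresholds.

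\section{Conclusion}\label{sec:conclusion}

This paper quantifies the cost of passing from an expected to a realised discounted energy budget, for linear Gaussian systems with Bernoulli measurement losses, as the discount factor tends to one. Three effects determine the price. Observed fluctuations of finite variance cost a constant. Unobserved fluctuations cost order $\sqrt T$. Rare loss patterns cost $T^{2-\alpha+o(1)}$, which is the dominant term when the arrival probability is close to its critical value for filtering. Re-solving an expectation-constrained MPC problem with the remaining budget, after a suitable tightening, approaches the optimal constants in the first two regimes and the optimal exponent in the third.

The cost analysis relies on Gaussian noise, and the third regime is determined only up to a factor $T^{o(1)}$. The controller evaluates the expectation over future arrivals in \eqref{eq:L}, and we have not analysed the effect of approximating it numerically.

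\end{document}
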